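\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf The exact price of unknown gusts for a bank-limited fixed wing UAV: straight paths, and smooth paths at small error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much path-following accuracy a fixed wing UAV loses by not knowing the wind in advance. The vehicle is planar, with constant airspeed and bounded yaw rate. In each individual wind it is compared with a clairvoyant flight that starts from the same state and uses a fraction $\lambda<1$ of the yaw rate bound. For a straight path, a forward initial heading and a spatially uniform wind of arbitrary strength and time dependence, an explicit law keeps the largest error within the factor $\frac{8}{3(1-\lambda)^2}-\frac23$ of the clairvoyant one. No causal law guarantees a smaller factor. For a smooth path, the best factor in the limit of small errors is $2\frac{1+\lambda}{1-\lambda}$, provided that the mission is finite, the wind is bounded and Lipschitz in space, and the clairvoyant crab angle stays away from a right angle. Neither law uses a gust model. Near a closed path that is flyable with a margin in the mean wind, the second law reduces weak uniform gusts of $\alpha$-H\"older norm $H$ to an error of order $H^{2/(1-\alpha)}$, and this order is optimal.
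\end{abstract}

\section{INTRODUCTION}
Small fixed wing unmanned aerial vehicles (UAVs) carry out mapping and atmospheric sampling in winds that are comparable with their airspeed and that change within seconds. With a limited bank angle, the vehicle cannot always turn as fast as the wind changes, and it leaves its path. A designer then needs to know how much of the error is imposed by the vehicle and how much is the fault of the guidance algorithm.

Guiding vector fields solve the path-following problem for large classes of curves \cite{nelson,kapitanyuk,yao}. Garcia de Marina et al.\ \cite{source} adapted them to a UAV with constant airspeed in a constant wind, and discussed how to tune them for a bank limit. Constant winds of any strength are treated in \cite{furieri}. Sliding mode laws that respect a turning bound are given in \cite{balluchi}, and in \cite{xue} for disturbances of known size in the speed and the turn rate. Gusts raise three further issues. Firstly, it is remarked in \cite{source} that a time-varying wind only has to be slower than the airspeed. We will see that no law with a bounded yaw rate converges to the path in all such winds, so the relevant question is the size of the error. Secondly, a worst-case design needs a bound on the gusts, and its guarantee does not improve on a calmer day. Thirdly, an error bound for one law does not tell whether another law could do much better.

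The work presented here addresses these issues by comparing the UAV with a pilot who knows the whole future of the wind but has a fraction $\lambda<1$ of the yaw rate. We look for the smallest factor by which the error of a causal law may exceed the error of that pilot. We find it for straight paths in uniform winds, with no smallness assumption (Theorem \ref{th:line}). We also find it for smooth paths in the limit of small errors, on finite missions with the crab angle bounded away from a right angle (Theorem \ref{th:curve}). In both cases an explicit law attains it. For weak uniform H\"older gusts around a flyable closed path, the second law has the optimal order of error without being told the intensity or the roughness of the gusts (Theorem \ref{th:holder}). To our knowledge these factors and laws are new.

The way of comparing is not new. Measuring an online algorithm against a clairvoyant one with fewer resources goes back to \cite{sleator,pruhs}, and competitive ratios for linear systems with quadratic costs and unconstrained inputs are studied in \cite{shi,goel}. The closest results come from sliding mode theory. After linearization, our problem is to track a target of bounded acceleration from measurements with a bounded noise of unknown size. Levant's output feedback controllers \cite{levant}, given enough control authority, make the error proportional to the noise, with an unspecified constant. For the related problem of estimating the velocity of the target, Seeber and Haimovich \cite{seeber} found the optimal constant. The first stage of our lower bounds, in which one maneuver hides behind another, adapts their argument. The smoothing used in Section \ref{sec:perf} is classical in approximation theory \cite{korneichuk}.

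Section \ref{sec:prob} states the problem. Section \ref{sec:ana} constructs the two laws and proves their optimality. Section \ref{sec:perf} deals with tuning and with rough gusts, and Section \ref{sec:con} concludes.

\section{Problem definition}
\label{sec:prob}
We use the planar model of \cite{source} with a variable wind and a bounded input,
\begin{equation}
\begin{cases}
\dot p = s\,m(\psi)+w(t,p)\\
\dot\psi = u,\qquad |u|\le\omega .
\end{cases}
\label{eq:model}
\end{equation}
Here $p\in\mathbb R^2$ is the position, $s>0$ the airspeed, $\psi\in\mathbb R$ the yaw angle and $m(\psi)=[\cos\psi\ \ \sin\psi]^T$. In level coordinated turns with maximum bank angle $\phi^*$ one has $\omega=g\tan\phi^*/s$. The wind $w$ is bounded, measurable in $t$, and Lipschitz in $p$ uniformly in $t$. It is \emph{uniform} if it does not depend on $p$. A solution of (\ref{eq:model}) is called a \emph{flight}.

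The desired path is $\mathcal P=\{p:\varphi(p)=0\}$ and the error is $e=\varphi(p)$. The normal and tangent vectors are
\[
n=\nabla\varphi,\qquad \tau=En,\qquad E=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
The \emph{crab angle} is the angle between $m(\psi)$ and $\tau(p)$.

\begin{assumption}
\label{as:path}
The function $\varphi$ is $C^2$, and its gradient and Hessian have norms at most $M_1$ and $M_2$ on $\mathbb R^2$. Moreover, $\|n\|\ge M_0>0$ on $\mathcal N=\{|\varphi|\le c^*\}$ for some $c^*>0$.
\end{assumption}

For a regular closed path this can be arranged by modifying $\varphi$ away from $\mathcal P$.

Fix the initial state. A \emph{guidance law} assigns a flight to each wind, in such a way that two winds that agree up to a time $t$ produce the same flight up to $t$. A law may thus use the whole present and past wind field.

Fix also $\lambda\in(0,1)$ and $\beta\in(0,\pi/2]$, and put
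\[
\omega_0=\lambda\omega,\qquad \omega_d=\omega-\omega_0,\qquad r_0=\frac{2\omega_0}{\omega_d}=\frac{2\lambda}{1-\lambda}.
\]
A \emph{reference flight} $(p_r,\psi_r)$ is any flight in the same wind and from the same initial state, with $|\dot\psi_r|\le\omega_0$ and crab angle at most $\beta$. It may be chosen with full knowledge of the future. We write
\[
e_r=\varphi(p_r),\qquad d=e-e_r,\qquad \delta=\psi-\psi_r ,
\]
and $\|e\|_T=\sup_{0\le t\le T}|e(t)|$. Our goal is to find the smallest $R$ for which a single guidance law achieves
\begin{equation}
\|e\|_T\le R\,\|e_r\|_T
\label{eq:goal}
\end{equation}
for all winds and all reference flights. In particular, such a law must follow the path exactly whenever some reference flight does.

\section{Guidance law design and analysis}
\label{sec:ana}
We write $[x]_+=\max\{x,0\}$ and $\hat x=x/\|x\|$. For $t<0$, all positions, headings and errors are frozen at their initial values. Relations involving time derivatives hold almost everywhere.

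The UAV does not know the present heading of the best reference flight, so it weighs all the candidates. Each candidate has a future cost, which is the distance that the UAV can lose before matching it. It also has a past cost, which is the error that a reference flight with that heading must already have accepted. The UAV turns towards a candidate when its present error plus the future cost exceeds a multiple of the past cost. We will see that, for the right multiple, candidates on opposite sides never ask for a turn at the same time.

\subsection{Design for straight paths}
Let $\varphi(p)=p_2$, let the wind be uniform and let $|\psi(0)|\le\beta$. Then
\begin{equation}
\dot e=s\sin\psi+v(t),\qquad \dot e_r=s\sin\psi_r+v(t),
\label{eq:line}
\end{equation}
where $v$ is the crosswind for $t\ge0$ and $v=-s\sin\psi(0)$ for $t<0$. The crab condition reads $|\psi_r|\le\beta$. For $\beta=\pi/2$ it is no restriction, because replacing $\psi_r$ by $\arcsin(\sin\psi_r)$ preserves both $e_r$ and the yaw rate bound.

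Let $F(\xi)=s\sin\xi$ on $[-\beta,\beta]$, extended continuously by constants. For $-\beta\le a\le b\le\beta$ define
\begin{align}
B(a,b)&=\int_0^{(b-a)/\omega_d}\!\!\big[F(b-\omega y)-F(a-\omega_0y)\big]\,dy, \label{eq:B}\\
S(a,b)&=\int_0^{(b-a)/(2\omega_0)}\!\!\big[F(b-\omega_0y)-F(a+\omega_0y)\big]\,dy. \label{eq:S}
\end{align}
The first is the distance lost by a UAV with heading $b$ to a reference with heading $a$ when both turn right at their full rates. The second is the distance that opens between two references while they spread, at full rate, from a common heading to $a$ and $b$. Let
\begin{equation}
r=\sup_{-\beta\le a<b\le\beta}\frac{B(a,b)}{S(a,b)}.
\label{eq:r}
\end{equation}

\begin{lemma}
\label{lem:r}
We have $S(-b,-a)=S(a,b)$, and $S(a,c)+S(c,b)\le S(a,b)$ for $a\le c\le b$. If $\beta<\pi/2$, then $r_0\le r\le r_0/\cos\beta$. If $\beta=\pi/2$, then
\[
r=r^*:=\frac{4\lambda(2-\lambda)}{3(1-\lambda)^2}.
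\]
\end{lemma}
\begin{proof}
Put $\eta=b-a$ and $f(z)=F'(b-z)$. Write the integrands of (\ref{eq:B}) and (\ref{eq:S}) as integrals of $F'$ and exchange the order of integration. This gives $B=\int_0^\infty fk_B\,dz$ and $S=\int_0^\infty fk_S\,dz$, where
\[
k_B=\Big[\frac z\omega-\frac{[z-\eta]_+}{\omega_0}\Big]_+,\qquad
k_S=\frac{[\min\{z,\eta-z\}]_+}{\omega_0}.
\]
In particular, $\omega_0S(a,b)=\int_a^bF'(\xi)\min\{\xi-a,b-\xi\}\,d\xi$. The first two claims follow, since $F'$ is even and nonnegative.

The graph of $k_B$ is a triangle with vertices at $z=0$, $\eta$ and $\eta/(1-\lambda)$, and its area is $\eta^2/(2\omega_d)$. The graph of $k_S$ is a triangle with vertices at $z=0$, $\eta/2$ and $\eta$, and its area is $\eta^2/(4\omega_0)$. The quotient of the areas is $r_0$. Letting $a,b\to0$ gives $r\ge r_0$. Since $F'\le s$ everywhere and $F'\ge s\cos\beta$ on $(a,b)$, we also get $r\le r_0/\cos\beta$.

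Now let $\beta=\pi/2$. The first moments of the triangles are
\[
\int zk_B\,dz=\frac{(2-\lambda)\eta^3}{6\omega(1-\lambda)^2},\qquad \int zk_S\,dz=\frac{\eta^3}{8\omega_0}.
\]
Hence $k=k_B-r^*k_S$ satisfies $\int zk\,dz=0$. The quotient $k_B/k_S$ is nondecreasing on $(0,\eta)$, and $k_S=0$ beyond $\eta$. So there is $z^*>0$ with $k\le0$ before $z^*$ and $k\ge0$ after it. The function $f$ is concave and nonnegative on $[0,b+\pi/2]$ and vanishes afterwards, so $f(z)/z$ is nonincreasing. Therefore
\[
B-r^*S=\int_0^\infty\Big(\frac{f(z)}z-\frac{f(z^*)}{z^*}\Big)z\,k(z)\,dz\le0 .
\]
For $b=\pi/2$ we have $f(z)=s\sin z$ near $0$, and $B/S\to r^*$ as $\eta\to0$.
\end{proof}

We now define the past costs $N^\pm$ and the switching function $\sigma$ by
\begin{align}
N^\pm(t,a)&=\max_{0\le\ell\le\beta/\omega_0}\int_0^\ell\!\big[\mp v(t-y)-F(a+\omega_0y)\big]dy,\nonumber\\
J^\pm(t)&=\max_{-\beta\le a\le\pm\psi}\big[B(a,\pm\psi)-rN^\pm(t,a)\big],\nonumber\\
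\sigma&=e+\tfrac12(J^+-J^-).
\label{eq:sigma}
\end{align}
By (\ref{eq:line}), the integrals of $v$ can be computed from the recorded $e$ and $\psi$. The control action keeps $|\psi|\le\beta$ and satisfies
\begin{equation}
u=\begin{cases}-\omega&\text{if }\sigma>0\text{ and }\psi>-\beta,\\ \ \ \,\omega&\text{if }\sigma<0\text{ and }\psi<\beta .\end{cases}
\label{eq:law1}
\end{equation}
Any flight with these properties is called a closed-loop flight.

Closed-loop flights exist. Hold the sign of $\sigma$ over sampling intervals, stop the turn at $\pm\beta$, and let the sampling period tend to zero. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly. The limit satisfies (\ref{eq:law1}), because the inequalities there are strict and $\sigma$ depends continuously on the time and on the flight.\footnote{Taking the limit along one fixed free ultrafilter, for all winds, selects closed-loop flights causally and so gives a guidance law in the sense of Section \ref{sec:prob}. Our upper bounds hold for every closed-loop flight.}

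\begin{lemma}
\label{lem:conflict}
We have $J^++J^-\le0$. Consequently, $\pm\sigma\ge\pm e+J^\pm$.
\end{lemma}
\begin{proof}
Let $a$ and $-b$ attain the maxima in $J^+$ and $J^-$, so that $-\beta\le a\le\psi\le b\le\beta$. Use $\ell=(b-a)/(2\omega_0)$ in both past costs. The wind cancels and, since $F$ is odd,
\[
N^+(t,a)+N^-(t,-b)\ge S(a,b).
\]
On the other hand, (\ref{eq:r}) and Lemma \ref{lem:r} give
\begin{align*}
B(a,\psi)+B(-b,-\psi)&\le r\big[S(a,\psi)+S(\psi,b)\big]\\
&\le rS(a,b).
\end{align*}
The two inequalities together prove the claim.
\end{proof}

\subsection{Optimality for straight paths}
We can now state the first main result.

\begin{theorem}
\label{th:line}
Consider the straight path $\varphi(p)=p_2$, uniform winds and $|\psi(0)|\le\beta$. Let $R_\beta=2+2r$.

(i) Every closed-loop flight of (\ref{eq:law1}) satisfies $\|e\|_T\le R_\beta\|e_r\|_T$ for every wind, every reference flight and every $T\le\infty$.

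(ii) Let $e(0)=0$. For every guidance law and every $R<R_\beta$ there are a uniform wind and a reference flight with $\|e\|_\infty>R\|e_r\|_\infty$.

In particular, with no restriction on the crab angle, the best factor is
\begin{equation}
R_{\pi/2}=\frac{8}{3(1-\lambda)^2}-\frac23 .
\label{eq:Rglob}
\end{equation}
\end{theorem}
\begin{proof}
(i) Let $c=(\omega a-\omega_0b)/\omega_d\le a$ be the common value of the two arguments of $F$ at the upper limit of (\ref{eq:B}). Differentiation gives
\begin{equation}
\partial_aB=\frac{F(c)-F(a)}{\omega_0}\le0,\quad \partial_bB=\frac{F(b)-F(c)}{\omega}.
\label{eq:dB}
\end{equation}
Both vanish for $a=b$, so $B$ remains $C^1$ when it is extended by zero to $a>b$. Put $\eps=\|e_r\|_T$, which we may assume finite, and consider
\[
V=d+B(\psi_r,\psi).
\]
We claim that $\dot V\le0$ whenever $V>(1+2r)\eps$.

If $\psi\le\psi_r$, then $\dot V=F(\psi)-F(\psi_r)\le0$. Suppose instead that $\psi(t)>\psi_r(t)=:a$. For $y\ge0$ we have $\psi_r(t-y)\le a+\omega_0y$, and so by (\ref{eq:line})
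\[
\int_0^\ell\!\big[-v(t-y)-F(a+\omega_0y)\big]dy\le e_r(t-\ell)-e_r(t)\le2\eps .
\]
Thus $N^+(t,a)\le2\eps$. Lemma \ref{lem:conflict} and $e\ge d-\eps$ yield
\[
\sigma\ge e+B(a,\psi)-2r\eps\ge V-(1+2r)\eps>0 .
\]
Since $\psi>a\ge-\beta$, the law gives $u=-\omega$. By (\ref{eq:dB}),
\begin{align*}
\dot V&=F(\psi)-F(\psi_r)-\omega\,\partial_bB+\dot\psi_r\,\partial_aB\\
&=(\omega_0+\dot\psi_r)\,\partial_aB\le0 .
\end{align*}
This proves the claim. As $V(0)=0$, we get $d\le V\le(1+2r)\eps$, and hence $e\le R_\beta\eps$. Changing the signs of the errors, the headings and $v$ exchanges $J^+$ with $J^-$, and gives $-e\le R_\beta\eps$.

(ii) Choose $a<b$ with $2+2B(a,b)/S(a,b)>R$, and put $\eps=S(a,b)/2$. We build two headings $\psi_1$ and $\psi_r$ with values in $[-\beta,\beta]$ and rates at most $\omega_0$, and follow
\[
d_1(t)=\int_0^t\big[F(\psi_1)-F(\psi_r)\big]dy .
\]
First, both turn together from $\psi(0)$ to $(a+b)/2$. Next, $\psi_r$ stays there while $\psi_1$ dips below it and returns, with a depth and a duration that take $d_1$ from $0$ to $-\eps$. Finally, they spread at full rate until $\psi_1=b$ and $\psi_r=a$, at a time $t_1$. By (\ref{eq:S}), $d_1(t_1)=\eps$, and $|d_1|\le\eps$ on $[0,t_1]$.

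Keep $\psi_1$ constant after $t_1$, and consider the first wind $v=-F(\psi_1)$. In it $\psi_1$ is a reference flight with zero error. If the law has $e\not\equiv0$ in this wind, we are done. Otherwise $\sin\psi=\sin\psi_1$, so the $\omega$-Lipschitz function $\tilde\psi=\arcsin(\sin\psi)$ equals $b$ at $t_1$. In this wind the flight $\psi_r$ has the error $e_r=-d_1$ on $[0,t_1]$.

For $t\ge t_1$ let $\psi_r=\max\{a-\omega_0(t-t_1),-\beta\}$, until the first time $t_2$ at which this equals $b-\omega(t-t_1)$. Keep $\psi_r$ constant afterwards. The second wind agrees with the first up to $t_1$. After $t_1$ it is chosen, by (\ref{eq:line}), so that $e_r$ rises linearly from $-\eps$ to $\eps$ on $[t_1,t_2]$ and then stays constant. Thus $\|e_r\|_\infty=\eps$.

By causality, in the second wind we still have $d(t_1)=\eps$ and $\tilde\psi(t_1)=b$. Hence $s\sin\psi\ge F(b-\omega(t-t_1))$ on $[t_1,t_2]$. The integrand of (\ref{eq:B}) vanishes for $y>t_2-t_1$, so $d(t_2)\ge\eps+B(a,b)$. We conclude that
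\[
e(t_2)\ge2\eps+B(a,b)=\Big(2+\frac{2B(a,b)}{S(a,b)}\Big)\eps>R\eps .
\]
Formula (\ref{eq:Rglob}) follows from Lemma \ref{lem:r}.
\end{proof}

\begin{remark}
Since $R_\beta\to\infty$ as $\lambda\to1$, no finite factor is possible against a clairvoyant pilot with the full yaw rate. Randomization does not help either, even if (\ref{eq:goal}) is only required in expectation, because the two winds in (ii) do not depend on the law.
\end{remark}

\begin{remark}
Part (i) allows winds faster than the airspeed, but (\ref{eq:Rglob}) is not caused by them. If $|\psi(0)|<\pi/2$ and $a<b<\pi/2$ are close to $\pi/2$, both winds in (ii) can be taken slower than the airspeed.
\end{remark}

\subsection{Design for smooth paths}
Let $\varphi$ satisfy Assumption \ref{as:path} and let $\|w\|\le W$. The sensitivity of $\dot e$ to the heading is
\[
G(p,\psi)=s\,\tau(p)^Tm(\psi).
\]
Without arguments, $G$ denotes its value along the flight of the UAV. We have $|G|\le sM_1$ and $|\dot G|\le L_1:=sM_1\omega+sM_2(s+W)$. Put $L=sM_1/2+L_1/(2\omega)$, and fix a window $h>0$ and a gain $k_c\ge3L\omega^2$.

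We replace the costs above by their quadratic approximations, with cubic terms that absorb the remainders. With $G=G(t)$, define
\begin{align*}
D(\ell)&=e(t)-e(t-\ell)+G\int_0^\ell\big[\psi(t)-\psi(t-y)\big]dy,\\
N^\pm(\eta)&=\max_{0\le\ell\le h}\Big[\mp D(\ell)+G\Big(\eta\ell-\frac{\omega_0\ell^2}2\Big)-k_c\ell^3\Big],\\
J^\pm&=r_0\max_{0\le\eta\le\omega_0h}\Big[\frac{G\eta^2}{4\omega_0}-\frac{k_c\eta^3}{\omega_0^3}-N^\pm(\eta)\Big].
\end{align*}
Here $D(\ell)$ estimates how the error would have changed over the last $\ell$ seconds at the present heading, and $\psi\mp\eta$ is the candidate heading. The control action is
\begin{equation}
u=-\omega\operatorname{sign}\sigma,\qquad \sigma=e+\tfrac12(J^+-J^-),
\label{eq:law2}
\end{equation}
with $u\in[-\omega,\omega]$ free when $\sigma=0$. Closed-loop flights exist as before.

It is useful to compare the UAV with signals that need not be flights. A \emph{comparison signal with bounds $(\eps,\nu)$} on an interval is a Lipschitz pair $(e_r,\psi_r)$ such that $|e_r|\le\eps$, $|\dot\psi_r|\le\omega_0$, and $d=e-e_r$ and $\delta=\psi-\psi_r$ satisfy
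\begin{equation}
|\dot d-G\delta|\le\tfrac12sM_1\delta^2+\nu .
\label{eq:comp}
\end{equation}
Put $K=1+2r_0$. In the next two lemmas, constants may depend on $s,\omega,\lambda,M_1,M_2,W,h$ and $k_c$, but not on the wind or on the length of the time interval.

\begin{lemma}
\label{lem:trigger}
Consider a comparison signal on $[t-h,t]$, and suppose that $G(t)\ge0$ and $|\delta(t)|\le\omega_0h$. Then, at time $t$,
\begin{equation}
\begin{split}
\pm\sigma\ge{}&\pm d+\frac{G\,[\pm\delta]_+^2}{2\omega_d}-K\eps\\
&-C\big([\mp\delta]_++\delta^2+\nu\big)^{3/2}.
\end{split}
\label{eq:trigger}
\end{equation}
\end{lemma}
\begin{proof}
For $\eta_1,\eta_2\in[0,\omega_0h]$, the choice $\ell=(\eta_1+\eta_2)/(2\omega_0)$ gives
\begin{align*}
N^+(\eta_1)+N^-(\eta_2)&\ge\frac{G(\eta_1+\eta_2)^2}{4\omega_0}-\frac{k_c(\eta_1+\eta_2)^3}{4\omega_0^3}\\
&\ge\frac{G(\eta_1^2+\eta_2^2)}{4\omega_0}-\frac{k_c(\eta_1^3+\eta_2^3)}{\omega_0^3}.
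\end{align*}
Hence $J^++J^-\le0$ and $\pm\sigma\ge\pm e+J^\pm$. By symmetry we only treat the upper signs.

Write $\delta=\delta(t)$ and $G=G(t)$. Since $|\delta(t-y)|\le|\delta|+2\omega y$, (\ref{eq:comp}) and $|\dot G|\le L_1$ give
\begin{align*}
|\dot d(t-y)-G\,\delta(t-y)|&\le L(|\delta|+2\omega y)^2+\nu\\
&\le2L\delta^2+8L\omega^2y^2+\nu .
\end{align*}
Moreover,
\[
\delta(t-y)+\psi(t)-\psi(t-y)=\psi(t)-\psi_r(t-y)\ge\delta-\omega_0y .
\]
Substituting $e=e_r+d$ in $D$, we obtain
\[
D(\ell)\ge-2\eps+G\Big(\delta\ell-\frac{\omega_0\ell^2}2\Big)-(2L\delta^2+\nu)\ell-\frac89k_c\ell^3 .
\]
It follows that
\begin{align*}
N^+([\delta]_+)&\le2\eps+\max_{\ell\ge0}\Big[(G[-\delta]_++2L\delta^2+\nu)\ell-\frac{k_c\ell^3}9\Big]\\
&\le2\eps+C\big([-\delta]_++\delta^2+\nu\big)^{3/2}.
\end{align*}
Now take $\eta=[\delta]_+$ in $J^+$, and use $e\ge d-\eps$ and $r_0/(4\omega_0)=1/(2\omega_d)$.
\end{proof}

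The next lemma shows that the UAV stays close to every small comparison signal, and that it forgets a small initial mismatch in finite time.

\begin{lemma}
\label{lem:track}
For each $\gamma>0$ there are $C,\kappa,x_0>0$ with the following property. Consider a closed-loop flight of (\ref{eq:law2}) and a comparison signal on $[t_0-h,t_1]$, where $t_0\ge0$. Suppose that $G(p,\psi_r)\ge2\gamma$ on $[t_0,t_1]$. Let $x_1=(|d(t_0)|+\delta(t_0)^2)^{1/3}$ and
\[
x(t)=\max\big\{\sqrt{\eps+\nu},\ x_1-\kappa(t-t_0)\big\}.
\]
If $x(t_0)<x_0$, then on $[t_0,t_1]$
\begin{equation}
|d|\le K\eps+Cx^3,\qquad \delta^2\le C(\eps+x^3).
\label{eq:track}
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\nu>0$, since the case $\nu=0$ follows by a limit. Let $\delta_0=\min\{\gamma/(sM_1),\omega_0h\}$, so that $G\ge\gamma$ when $|\delta|\le\delta_0$. Define
\begin{gather*}
\xi^\pm=\pm\delta+kx^2,\qquad P=K\eps+Ax^3,\\
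V^\pm=\pm d+\frac{G\,[\xi^\pm]_+^2}{2\omega_d}-P .
\end{gather*}
The constants are chosen in the order $k$, $A$, $\kappa=1/(3A)$, and $x_0\le1/(A+1)$.

At $t_0$ we have $|d|+\delta^2\le x^3$. Hence $|\delta|<\delta_0$ and $V^\pm\le0$ there, if $A$ is large in terms of $k$ and $x_0$ is small. Let $[t_0,t^*]\subset[t_0,t_1]$ be the largest interval on which $V^\pm\le x^3$ and $|\delta|\le\delta_0$. On this interval $|d|\le P+x^3\le(K+1)x^2$, and $\gamma[\xi^\pm]_+^2\le4\omega_d(P+x^3)$. Thus
\begin{equation}
|\delta|\le\max\{\xi^+,\xi^-\}\le C_1x,
\label{eq:apriori}
\end{equation}
where $C_1=2\sqrt{(K+1)\omega_d/\gamma}$ does not depend on $k$ or $A$. We also have $\nu\le x^2$ and $-\dot P\le3A\kappa x^2=x^2$. Choose $k$ by
\[
\gamma k=2+\tfrac12C_1^2\,(sM_1+L_1/\omega_d).
\]

We claim that $\dot V^+\le0$ at the times in $[t_0,t^*]$ where $V^+>0$. If $\xi^+\le0$, then $G\delta\le-\gamma kx^2$, and (\ref{eq:comp}) gives
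\[
\dot V^+=\dot d-\dot P\le\big(-\gamma k+\tfrac12sM_1C_1^2+2\big)x^2\le0 .
\]
If $\xi^+>0$, then $[-\delta]_+\le kx^2$ and $0\le\xi^+-[\delta]_+\le kx^2$. By (\ref{eq:trigger}) and (\ref{eq:apriori}),
\[
\sigma\ge V^++(A-C_2)x^3,
\]
where $C_2$ depends on $k$ but not on $A$. Take $A\ge C_2$. Then $u=-\omega$, and so $\dot\xi^+\le-\omega_d$ because $x$ is nonincreasing. Therefore
\[
\dot V^+\le G(\delta-\xi^+)+\tfrac12sM_1\delta^2+\frac{L_1(\xi^+)^2}{2\omega_d}+2x^2\le0,
\]
since $G(\delta-\xi^+)\le-\gamma kx^2$. This proves the claim, and the same argument applies to $V^-$.

Hence $V^\pm\le0<x^3$ on $[t_0,t^*]$. If $C_1x_0<\delta_0$, then also $|\delta|<\delta_0$ there, and so $t^*=t_1$. Finally, $V^\pm\le0$ gives $|d|\le P$ and $\delta^2\le4\omega_dP/\gamma$.
\end{proof}

\subsection{Optimality for smooth paths}
Let $w$ be $\Lambda$-Lipschitz in $p$, and consider two flights in this wind, with $q=p-p_r$. Then
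\begin{align*}
\dot d={}&s\,n(p)^T\big[m(\psi)-m(\psi_r)\big]+\big[n(p)-n(p_r)\big]^T\dot p_r\\
&+n(p)^T\big[w(t,p)-w(t,p_r)\big].
\end{align*}
By Taylor's formula the first term differs from $G\delta$ by at most $\frac12sM_1\delta^2$. With $C_0=M_2(s+W)+M_1\Lambda$, we get
\begin{equation}
|\dot d-G\delta|\le\tfrac12sM_1\delta^2+C_0\|q\| .
\label{eq:two}
\end{equation}
So a reference flight is a good comparison signal as long as it remains near the UAV. This leads to the second main result.

\begin{theorem}
\label{th:curve}
Let Assumption \ref{as:path} hold. Fix $\beta<\pi/2$, $0<T<\infty$, $W>0$ and $\Lambda\ge0$, and consider winds with $\|w\|\le W$ that are $\Lambda$-Lipschitz in $p$. Let
\begin{equation}
R_0=2+2r_0=2\,\frac{1+\lambda}{1-\lambda}.
\label{eq:R0}
\end{equation}

(i) There are $C,\eps_0>0$ such that, for every such wind, every $T'\le T$ and every reference flight on $[0,T']$ with $\|e_r\|_{T'}\le\eps\le\eps_0$, the closed-loop flights of (\ref{eq:law2}) satisfy
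\[
\|e\|_{T'}\le R_0\,\eps+C\eps^{3/2}.
\]
The constants depend on $T$, $\beta$ and $\Lambda$, but the law does not.

(ii) Let the UAV start on $\mathcal P$ with zero crab angle. For every guidance law, every $R<R_0$ and every $\eps_0>0$, there are a uniform wind with $\|w\|\le W$, a time $T'\le T$ and a reference flight on $[0,T']$ such that $\|e_r\|_{T'}\le\eps_0$ and $\|e\|_{T'}>R\|e_r\|_{T'}$.
\end{theorem}
\begin{proof}
(i) It suffices to treat $\eps>0$. For $\eps\le c^*$ we have $G(p_r,\psi_r)\ge sM_0\cos\beta=:3\gamma$. Let $Q$ be a constant to be chosen, and let $[0,t_1]\subset[0,T']$ be the largest interval on which $\|q\|\le Q\eps$. All smallness requirements on $\eps$ below may depend on $Q$.

On $[0,t_1]$ we have $G(p,\psi_r)\ge2\gamma$ for small $\eps$. By (\ref{eq:two}), the reference flight is a comparison signal on $[-h,t_1]$ with $\nu=C_0Q\eps$. Lemma \ref{lem:track} applies with $t_0=0$ and $x^2=(1+C_0Q)\eps$. Since $K+1=R_0$, it gives the desired bound on $[0,t_1]$. Once $x^3\le\eps$, it also gives $|d|+\delta^2\le C_3\eps$, with $C_3$ independent of $Q$.

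It remains to show that $t_1=T'$. Let $\zeta=m(\psi_r)^Tq$. Then
\begin{gather*}
|\dot\zeta|\le\tfrac12s\delta^2+(\omega_0+\Lambda)\|q\|,\\
|n(p_r)^Tq|\le|d|+\tfrac12M_2\|q\|^2 .
\end{gather*}
The determinant of $m(\psi_r)$ and $n(p_r)$ has modulus at least $M_0\cos\beta$. Hence $\|q\|\le C_4(|\zeta|+|d|)$ for small $\eps$. Gronwall's inequality now gives $\|q\|\le C_5\eps$ on $[0,t_1]$, where $C_5$ depends on $T$ but not on $Q$. The choice $Q=2C_5$ forces $t_1=T'$.

(ii) Let $G_0=G(0)>0$. For a small $\eps>0$ put
\[
\theta=\sqrt{\frac{\eps}{2G_0\omega_0}},\qquad t_1=4\theta,\qquad t_2=t_1+\frac{4\omega_0\theta}{\omega_d}.
\]
We use two facts on $[0,t_2]$, an interval of length $O(\sqrt\eps)$.

First, two flights from the initial state in the same uniform wind satisfy $\dot q=s[m(\psi)-m(\psi_r)]$. Thus $q=O(\eps)$ and
\begin{equation}
d(t)=G_0\int_0^t\delta\,dy+O(\eps^{3/2}).
\label{eq:lin}
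\end{equation}

Second, given a heading profile and a function $f$ with $f(0)=0$ and $\dot f=O(\sqrt\eps)$, some uniform wind gives that flight the error $f$. Indeed, solve
\[
\dot p=s\,m+(\dot f-s\,n^Tm)\,n/\|n\|^2,
\]
and let $w(t)$ be the last term along the solution. This wind is $O(\sqrt\eps)$, because $n^Tm$ vanishes at $t=0$. The crab angles are $O(\sqrt\eps)$ as well, so the bounds $W$ and $\beta$ are respected.

Let $\dot\psi_r=\omega_0$ on $[0,\theta]$ and $\dot\psi_r=-\omega_0$ afterwards, and let $\psi_1=2\psi(0)-\psi_r$. On $[0,t_1]$ choose the wind in which the flight $\psi_1$ has zero error. If the law has $e\not\equiv0$ on $[0,t_1]$, we are done. Otherwise, apply (\ref{eq:two}) to the UAV and the flight $(p_1,\psi_1)$. It gives $|\psi-\psi_1|\le C\|p-p_1\|$, and Gronwall's inequality shows that $\psi=\psi_1$ on $[0,t_1]$.

Consequently $\dot\delta=-2\omega_0$ on $[0,\theta]$ and $\dot\delta=2\omega_0$ on $[\theta,t_1]$. The quantity $G_0\int_0^t\delta\,dy$ falls to $-\eps$ at $t=2\theta$ and rises to $\eps$ at $t_1$, where $\delta=4\omega_0\theta$. By (\ref{eq:lin}), $|e_r|=|d|\le\eps+O(\eps^{3/2})$ on $[0,t_1]$.

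On $[t_1,t_2]$ choose the wind in which $e_r$ moves linearly to $\eps$. Whatever the law does, $\dot\delta\ge-\omega_d$ there. Hence, by (\ref{eq:lin}),
\begin{align*}
e(t_2)&\ge2\eps+\frac{G_0(4\omega_0\theta)^2}{2\omega_d}-O(\eps^{3/2})\\
&=R_0\eps-O(\eps^{3/2}),
\end{align*}
while $\|e_r\|_{t_2}\le\eps+O(\eps^{3/2})$. Take $T'=t_2$ and $\eps$ small.
\end{proof}

\begin{remark}
By Lemma \ref{lem:r}, $R_\beta\to R_0$ as $\beta\to0$. The larger factor (\ref{eq:Rglob}) comes from crab angles near $\pi/2$, where the heading has almost no effect on $\dot e$.
\end{remark}

\section{Tuning and performance in rough gusts}
\label{sec:perf}

\subsection{Gain tuning}
Both laws use the position and the yaw angle over a finite window, and neither needs the ground velocity. The only information on the wind is the speed bound $W$ that enters $k_c$ in (\ref{eq:law2}). The main choice is $\lambda$, or equivalently the bank angle $\phi_0$ of the reference, with $\tan\phi_0=\lambda\tan\phi^*$. In these terms
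\[
R_0=2\,\frac{\sin(\phi^*+\phi_0)}{\sin(\phi^*-\phi_0)}.
\]
A larger $\phi_0$ gives a stronger reference and a larger factor. For the vehicle of \cite{source}, with $s=11$ m/s and $\phi^*=45$ degrees, the choice $\lambda=1/2$ gives $R_0=6$ and $R_{\pi/2}=10$. The window of (\ref{eq:law1}) is then about $3.5$ seconds.

\subsection{H\"older gusts}
We now turn the comparison into an absolute error bound. Consider a uniform wind $w=\bar w(t)+\tilde w(t)$, made of a mean wind and a gust. For $0<\alpha<1$, let $\mathcal G(\alpha,H)$ be the set of gusts with
\[
\|\tilde w(t)\|\le H,\qquad \|\tilde w(t)-\tilde w(t')\|\le H|t-t'|^\alpha ,
\]
in a fixed unit of time.

For $p\in\mathcal N$ and $\|v\|<s$, let $\Psi(p,v)$ be the heading that holds the level set of $\varphi$ in the wind $v$. It is defined by $n^T(s\,m(\Psi)+v)=0$ and $\tau^Tm(\Psi)>0$, and it is a $C^1$ function modulo $2\pi$. We require the path to be flyable with a margin in the mean wind.

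\begin{assumption}
\label{as:fly}
The set $\mathcal N$ is compact, $\bar w$ is Lipschitz and $\sup\|\bar w\|<\min\{s,W\}$. There is $\omega_1<\omega_0$ such that, at $(p,\bar w(t))$,
\[
\big|\partial_p\Psi\,(s\,m(\Psi)+\bar w)+\partial_v\Psi\,\dot{\bar w}\big|\le\omega_1
\]
for all $p\in\mathcal P$ and almost all $t\ge0$.
\end{assumption}

\begin{theorem}
\label{th:holder}
Under Assumptions \ref{as:path} and \ref{as:fly}, for each $\alpha\in(0,1)$ there are $C,H_0,b_0,T_0>0$ such that the following holds for $0\le H\le H_0$.

(i) Let $|e(0)|+|\psi(0)-\Psi(p(0),\bar w(0))|\le b_0$. For every gust in $\mathcal G(\alpha,H)$, the closed-loop flights of (\ref{eq:law2}) satisfy
\[
|e(t)|\le C\,H^{2/(1-\alpha)}\qquad\text{for all }t\ge T_0 .
\]

(ii) For every initial state and every guidance law, some gust in $\mathcal G(\alpha,H)$ gives
\[
\limsup_{t\to\infty}|e(t)|\ge C^{-1}H^{2/(1-\alpha)} .
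\]
\end{theorem}
\begin{proof}
(i) Put $\tilde w(t)=\tilde w(0)$ for $t<0$. For a small constant $\mu>0$, let $2a=(H/\mu)^{1/(1-\alpha)}$ and
\begin{align*}
v(t)&=\bar w(t)+\frac1{2a}\int_{-a}^a\tilde w(t+y)\,dy,\\
z(t)&=\frac1{2a}\int_0^a(a-y)\big[\tilde w(t-y)-\tilde w(t+y)\big]dy .
\end{align*}
If $H=0$, take $v=\bar w$ and $z=0$. Direct computation gives
\begin{gather*}
\dot z=w-v,\qquad \|z\|\le\tfrac18\mu(2a)^2,\\
\|v-\bar w\|\le H,\qquad \|\dot v-\dot{\bar w}\|\le\mu .
\end{gather*}
Along the flight of the UAV define $e_r=n(p)^Tz$ and $\psi_r=\Psi(p,v)$, taking the continuous branch that starts near $\psi(0)$. Since $n^Tv=-s\,n^Tm(\psi_r)$,
\[
\dot d=s\,n^T\big[m(\psi)-m(\psi_r)\big]-\dot n^Tz .
\]
Hence $|e_r|\le\eps$ and (\ref{eq:comp}) hold for $t\ge0$, with $\eps$ and $\nu$ of order $H^{2/(1-\alpha)}$.

Next, $\dot\psi_r=\partial_p\Psi\,\dot p+\partial_v\Psi\,\dot v$. By Assumption \ref{as:fly} and uniform continuity, we can fix $\mu\le c^*$ and $\gamma>0$ so that $|\dot\psi_r|\le\omega_0$ and $G(p,\psi_r)\ge2\gamma$ as long as $|e|$, $|\delta|$ and $H$ are at most $\mu$.

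On $[-h,0]$ all signals are frozen, so (\ref{eq:comp}) holds there with $\nu$ replaced by $\nu+sM_1|\delta(0)|$. Apply Lemma \ref{lem:track} with this larger bound, from $t_0=0$ up to the first time at which $|e|$ or $|\delta|$ reaches $\mu$. The bounds (\ref{eq:track}) tend to zero with $b_0$ and $H_0$. If these are small, that time never comes, and $|d(h)|+\delta(h)^2<x_0^3$.

Now apply the lemma again, with $t_0=h$ and the original $\nu$. For $t\ge T_0:=h+x_0/\kappa$ it gives $|e|\le R_0\eps+C(\eps+\nu)^{3/2}$, as required.

(ii) We build the gust on the intervals $[j,j+1]$, $j=0,1,\dots$, one after another. If $p(j)\notin\mathcal N$, then $|e(j)|>c^*$ and we put $\tilde w=0$ on that interval. Otherwise let $n_j=n(p(j))$ and
\[
\tilde w(j+y)=\pm\tfrac12H\min\{y,1-y\}^\alpha\,\hat n_j,\qquad 0\le y\le1 .
\]
Every choice of signs gives a gust in $\mathcal G(\alpha,H)$.

We have $\dot e=\rho+n^T\tilde w$, where $\rho=n^T(s\,m(\psi)+\bar w)$ is Lipschitz in time, with a constant $2C_6$ that does not depend on the law. Define $y$ by $y^{1-\alpha}=M_0H/(16C_6)$. For small $H$ we have $y\le1/2$ and $n^T\hat n_j\ge M_0/2$ on $[j,j+y]$. Give the gust the sign of $e(j)+y\rho(j)$, which is determined by the wind before time $j$. Then
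\[
|e(j+y)|\ge\tfrac18M_0Hy^{1+\alpha}-C_6y^2=C_6y^2 .
\]
This is a constant multiple of $H^{2/(1-\alpha)}$, and it is below $c^*$ for small $H$. So the error reaches this value in every interval.
\end{proof}

\begin{remark}
The law does not depend on $\alpha$, $H$ or $\bar w$. For $H=0$, part (i) gives local convergence in finite time in an unknown time-varying wind. For the Kolmogorov exponent $\alpha=1/3$, the optimal error is cubic in the gust intensity.
\end{remark}

\begin{remark}
A fixed locally Lipschitz law $u(p,\dot p,\psi)$ that holds the path in a constant wind $\bar w$ has a worst-case error of order at least $H$. This includes the law of \cite{source} when $\varphi$ is $C^3$. Indeed, let the UAV be following the path, and at any moment, taken as $t=0$, start the gust $H\min\{t,1\}\,\hat n(p(0))$. By Gronwall's inequality the state differs from the gust-free one by $O(Ht^2)$. Hence $e(t)=\frac12\|n(p(0))\|Ht^2+O(Ht^3)$, which is of order $H$ at a small fixed time.
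\end{remark}

\section{Conclusions}
\label{sec:con}
A reserve of bank angle makes up for ignorance of the future wind, at a price that can be computed. The price is $R_\beta$ for a straight path in any uniform wind. Under the hypotheses of Theorem \ref{th:curve}, it is $2(1+\lambda)/(1-\lambda)$ for smooth paths in the limit of small errors. In both cases it is attained by a relay that weighs the future and past costs of each candidate heading.

The exact factor for curved paths at large errors remains open, and Theorem \ref{th:holder} determines the order of the error but not its constant. The analysis assumes exact measurements and instantaneous changes of the bank angle, and the laws have not been tested in flight. A limit on the roll rate is the natural next constraint to include.

\end{document}
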